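\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\begin{document}

\title[Phase retrieval from random cubatures by convexity]{Phase retrieval
from random cubatures using the empirical Laplace transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ehler, Gr\"af, and Kir\'aly proved that a semidefinite feasibility problem
recovers a symmetric rank-$1$ matrix from its inner products with samples of a
random cubature. We give a short elementary proof of their theorem. It compares
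the values of one convex function of the measurements at matrices of rank $1$
and rank $2$, and its only concentration tool is Hoeffding's inequality for
scalars. The same argument shows that strength $3$ and a number of measurements
linear in the dimension suffice to recover all signals simultaneously.
\end{abstract}

\maketitle

\section{Introduction}

In diffraction imaging and quantum tomography, one observes quadratic
expressions $x^*P_jx$ of an unknown vector $x$ in dimension $d$, where the
matrices $P_j$ are positive semidefinite of some rank $k$. Phase retrieval asks
for the matrix $xx^*$, on which these data depend linearly.

For uniformly distributed rank-$1$ projectors, semidefinite programming finds
$xx^*$ with high probability \cite{CSV,DH}, and $O(d)$ measurements are enough
\cite{CL}. Projectors of rank $k$ are treated in \cite{BE}. Gross, Krahmer, and
Kueng \cite{GKK} replaced the uniform distribution with a projective design of
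strength $t\geq3$, using $O(td^{1+2/t}\log^2d)$ measurements. Ehler, Gr\"af,
and Kir\'aly \cite{EGK} extended this to random cubatures of rank-$k$ matrices.
Their proof computes moments with zonal polynomials, derives a near isometry
property from matrix concentration, and builds a dual certificate by a
truncated golfing scheme.

For $k=1$ and complex signals, Mendelson's small ball method offers a shorter
route. It gives $O(d\log d)$ measurements for $4$-designs \cite{KRT,KKRT}, for
Clifford orbits \cite{KZG}, and, by work of Gilles \cite{Gi}, for all weighted
$3$-designs. The proof in \cite{Gi} is the simplest one for strength $3$ that
we know. It combines a null space property, the small ball inequality, a
Paley--Zygmund inequality, and a bound from \cite{KRT} on the spectral norm of
a random matrix. Covariance estimates for heavy-tailed vectors remove the
logarithm: Huang and Li \cite{HL} obtain $O(d)$ measurements for $4$-designs,
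and Yang, Xiao, and Zhu \cite{YXZ} separate all pure states with a measurement
built from $O(d)$ samples of a $3$-design.

The purpose of this note is to prove the theorem of \cite{EGK}, for every $k$,
without any of these tools. We work with the empirical Laplace transform
\[
X\mapsto\frac1n\sum_{j=1}^ne^{-\tau\langle P_j,X\rangle}
\]
for a suitable $\tau>0$. It is convex and depends on $X$ only through the
measurements. If recovery fails, convexity produces orthonormal vectors $u,v$
such that its value at $uu^*$ is at most its value at $\frac12(uu^*+vv^*)$.
A Taylor expansion shows that the expected values are ordered the other way,
with a margin independent of $d$. Since the summands lie in $[0,1]$ and the
pair $(u,v)$ has only $2d$ coordinates, $O(d)$ samples detect this margin for
all pairs at once.

Two ideas are taken from earlier work. The reduction of uniqueness to matrices
with a single negative eigenvalue is standard in quantum tomography
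\cite{CDJ,CHST}. The averaging over small perturbations in Appendix
\ref{app:dev} is an elementary form of the PAC-Bayesian smoothing used by
Audibert and Catoni \cite{AC} and by Oliveira \cite{Ol}. Bounded nonlinear
functions of the measurements also occur in the dual certificate of \cite{CL}.
We have not seen the criterion of Theorem \ref{th:det} elsewhere.

\subsection*{Outline}
Section \ref{sec:setting} fixes the setting and recalls the theorem of
\cite{EGK}. The deterministic criterion is proved in Section \ref{sec:det}.
We state the main result in Section \ref{sec:main} and reduce it to two
estimates in Section \ref{sec:structure}. The first follows from the trace
moments in Section \ref{sec:moments}, and the second is proved in Appendix
\ref{app:dev}, after the conclusions in Section \ref{sec:concl}.

\section{Phase retrieval and random cubatures}\label{sec:setting}

We write $\mathscr H_d$ for the real symmetric $d\times d$ matrices, put
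$\langle X,Y\rangle:=\trace(XY)$, and denote the Frobenius norm by
$\|\cdot\|_F$. As in \cite{EGK}, let $1\leq k<d$ and
\[
1\geq\lambda_1\geq\dots\geq\lambda_k>\lambda_{k+1}=\dots=\lambda_d=0,
\]
where $k$ and $\lambda_1,\dots,\lambda_k$ are regarded as fixed while $d$
varies. The measurement matrices belong to the orbit
\[
\mathcal G_{\lambda,d}:=\{O\diag(\lambda_1,\dots,\lambda_d)O^*:
O\in\mathcal O(d)\},
\]
and a Haar distributed orthogonal matrix $O$ induces the probability measure
$\sigma_{\lambda,d}$ on it. Given
$\{P_j\}_{j=1}^n\subset\mathcal G_{\lambda,d}$ and a signal $x\in\R^d$ of known
norm, the reconstruction problem is to find $X\in\mathscr H_d$ with
\begin{equation}\label{eq:sdp}
X\succeq0,\qquad\trace(X)=\|x\|^2,\qquad
\langle X,P_j\rangle=\langle xx^*,P_j\rangle,\quad j=1,\dots,n.
\end{equation}
The corresponding display in \cite{EGK} writes the measurements
$\langle xx^*,P_j\rangle$ as $\|P_jx\|^2$, which is their form when the $P_j$
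are projectors.

\begin{definition}
A random matrix $\mathcal P\in\mathcal G_{\lambda,d}$ is a \emph{random
cubature of strength $t$} if
\begin{equation}\label{eq:cub}
\EE\langle\mathcal P,X\rangle^t
=\int_{\mathcal G_{\lambda,d}}\langle P,X\rangle^t\,d\sigma_{\lambda,d}(P)
\end{equation}
for every $X\in\mathscr H_d$. It is a \emph{random tight $t$-fusion frame} if
\eqref{eq:cub} holds whenever $X=zz^*$ with $z\in\R^d$.
\end{definition}

The following is the result that we shall reprove.

\begin{theorem}[\cite{EGK}]\label{th:EGK}
There is a constant $c_1$, independent of $d$, with the following property.
Let $x\in\R^d$, $\omega\geq1$, and $t\geq3$. Let $P_1,\dots,P_n$ be independent
copies of a random matrix in $\mathcal G_{\lambda,d}$ that is both a random
cubature of strength $3$ and a random tight $t$-fusion frame. If
\[
n\geq c_1\omega td^{1+2/t}\log^2(d),
\]
then, with probability at least $1-e^{-\omega}$, the only solution of
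\eqref{eq:sdp} is $xx^*$.
\end{theorem}

\section{A deterministic condition for signal reconstruction}\label{sec:det}

Put $s:=\lambda_1+\dots+\lambda_k$ and $Q_j:=\frac dsP_j$, so that
$Q_j\succeq0$ and $\trace(Q_j)=d$. For a parameter $0<\delta\leq1$, we define
the \emph{empirical Laplace transform}
\begin{equation}\label{eq:L}
L(X):=\frac1n\sum_{j=1}^ne^{-\delta\langle Q_j,X\rangle},
\qquad X\in\mathscr H_d.
\end{equation}

\begin{theorem}\label{th:det}
Suppose that $\{P_j\}_{j=1}^n\subset\mathcal G_{\lambda,d}$ satisfies
\begin{equation}\label{eq:crit}
L(uu^*)>L\Big(\frac{uu^*+vv^*}2\Big)
\quad\text{for all orthonormal }u,v\in\R^d.
\end{equation}
Then, for every $x\in\R^d$, the only solution of \eqref{eq:sdp} is $xx^*$.
\end{theorem}

\begin{proof}
Assume that $X\neq xx^*$ is a solution. The matrix $\Delta:=X-xx^*$ is nonzero
and has trace zero, so it has a negative eigenvalue. It has only one, counted
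with multiplicity, because every plane contains a vector $z\neq0$ orthogonal to
$x$, and then $z^*\Delta z=z^*Xz\geq0$. Hence a positive multiple of $\Delta$
equals
\[
\sum_{i=1}^{d-1}w_iv_iv_i^*-uu^*,\qquad w_i\geq0,\quad\sum_{i=1}^{d-1}w_i=1,
\]
for some orthonormal basis $u,v_1,\dots,v_{d-1}$. Since
$\langle Q_j,\Delta\rangle=0$ for all $j$, adding a multiple of $\Delta$ to the
argument does not change $L$. Convexity of $L$ and \eqref{eq:crit} now give the
contradiction
\[
L(uu^*)=L\Big(\sum_{i=1}^{d-1}w_i\frac{uu^*+v_iv_i^*}2\Big)
\leq\sum_{i=1}^{d-1}w_iL\Big(\frac{uu^*+v_iv_i^*}2\Big)<L(uu^*).\qedhere
\]
\end{proof}

\section{Cubatures of strength $3$ for phase retrieval}\label{sec:main}

Verifying \eqref{eq:crit} for random samples leads to the main result.

\begin{theorem}\label{th:main}
There is a constant $c$, depending only on $k$, with the following property.
Let $\omega\geq1$, and let $P_1,\dots,P_n$ be independent copies of a random
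cubature of strength $3$ in $\mathcal G_{\lambda,d}$. If
\begin{equation}\label{eq:number}
n\geq c\,(d+\omega),
\end{equation}
then, with probability at least $1-e^{-\omega}$, simultaneously for all
$x\in\R^d$, the only solution of \eqref{eq:sdp} is $xx^*$.
\end{theorem}

Theorem \ref{th:EGK} follows with $c_1=2c$. Indeed, $d\geq2$ and $t\geq3$ imply
$t\log^2(d)>1$, and therefore
\[
d+\omega\leq2\omega d\leq2\omega td^{1+2/t}\log^2(d).
\]
In particular, the fusion frame hypothesis is not needed.

The linear growth in $d$ is optimal for simultaneous recovery. If $n<d-1$ and
$u\neq0$, then some $v\neq0$ is orthogonal to $u,P_1u,\dots,P_nu$, and the
signals $u+v$ and $u-v$ have the same norm and the same measurements.

\section{Structure of the proof of Theorem \ref{th:main}}\label{sec:structure}

We need two estimates for the function $L$ in \eqref{eq:L}. The first says that
\eqref{eq:crit} holds in expectation, and it is the only place where the
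cubature condition enters.

\begin{theorem}\label{th:gap}
Let $P_1,\dots,P_n$ be copies of a random cubature of strength $3$ in
$\mathcal G_{\lambda,d}$, and let $\delta=1/(20k^2)$. Then all orthonormal
$u,v\in\R^d$ satisfy
\[
\EE L(uu^*)-\EE L\Big(\frac{uu^*+vv^*}2\Big)\geq2\delta^3.
\]
\end{theorem}

The second holds for every distribution on $\mathcal G_{\lambda,d}$.

\begin{theorem}\label{th:dev}
Let $P_1,\dots,P_n\in\mathcal G_{\lambda,d}$ be independent and identically
distributed, and let $0<\delta\leq1$ and $\epsilon>0$. With probability at
least $1-4(1+1/\epsilon)^{2d}e^{-2n\epsilon^2}$,
\begin{equation}\label{eq:dev}
|L(UU^*)-\EE L(UU^*)|<5\epsilon
\quad\text{for all }U\in\R^{d\times2}\text{ with }\|U\|_F\leq1.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose
\[
\delta:=\frac1{20k^2},\qquad\epsilon:=\frac{\delta^3}5,\qquad
c:=\frac{\log(1+1/\epsilon)}{\epsilon^2}.
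\]
Both matrices in \eqref{eq:crit} have the form $UU^*$ with $\|U\|_F=1$, namely
for $U=(u,0)$ and $U=(u,v)/\sqrt2$. If \eqref{eq:dev} holds, then Theorem
\ref{th:gap} gives
\[
L(uu^*)-L\Big(\frac{uu^*+vv^*}2\Big)>2\delta^3-10\epsilon=0
\]
for all orthonormal $u,v$, and Theorem \ref{th:det} applies. By Theorem
\ref{th:dev} and \eqref{eq:number}, the probability that \eqref{eq:dev} fails
is at most $4(1+1/\epsilon)^{-2\omega}$. This is at most $e^{-\omega}$ because
$(1+1/\epsilon)^2\geq4e$ and $\omega\geq1$.
\end{proof}

\section{Trace moments: proof of Theorem \ref{th:gap}}\label{sec:moments}

All the moments that we need come from a single vector $\theta$ distributed
uniformly on the unit sphere of $\R^d$. A standard Gaussian vector has the form
$g=\|g\|\theta$ with independent factors, and
$\EE\|g\|^{2m}=d(d+2)\cdots(d+2m-2)$. For $i\neq j$, this gives
$\EE\theta_i^2=1/d$ and
\begin{equation}\label{eq:sphere}
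\EE\theta_i^4=3\,\EE\theta_i^2\theta_j^2=\frac3{d(d+2)},\qquad
\EE\theta_i^6=\frac{15}{d(d+2)(d+4)}.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $\mathcal P\in\mathcal G_{\lambda,d}$ be a random cubature of strength $3$,
and let $u,v\in\R^d$ be orthonormal. Then $a:=\frac dsu^*\mathcal Pu$ and
$b:=\frac dsv^*\mathcal Pv$ satisfy
\[
\EE a=\EE b=1,\qquad\EE a^2=\EE b^2\geq\EE ab+\frac1{k^2},\qquad
\EE a^3\leq15.
\]
\end{lemma}

\begin{proof}
In \eqref{eq:cub} with $t=3$, replace $X$ by $X+rI_d$ and compare powers of
$r$. Since $\langle P,I_d\rangle=s$ on $\mathcal G_{\lambda,d}$, we see that
\eqref{eq:cub} also holds for $t=1,2$. As $2ab=(a+b)^2-a^2-b^2$, all moments in
the statement agree with those of $\sigma_{\lambda,d}$. We may thus assume that
$\mathcal P\sim\sigma_{\lambda,d}$.

Now $a$ and $b$ are both distributed as $d\sum_{i=1}^kp_i\theta_i^2$, where the
numbers $p_i:=\lambda_i/s$ sum to $1$. In particular, $\EE a=\EE b=1$. Put
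$\rho:=\sum_{i=1}^kp_i^2\geq1/k$. From \eqref{eq:sphere} and Jensen's
inequality we obtain
\[
\EE a^2=\EE b^2=\frac{d(1+2\rho)}{d+2},\qquad
\EE a^3\leq d^3\sum_{i=1}^kp_i\EE\theta_i^6\leq15.
\]
For the mixed moment, complete $u$ to an orthonormal basis
$u,v_1,\dots,v_{d-1}$, so that $a+\frac ds\sum_iv_i^*\mathcal Pv_i=d$. We
multiply by $a$ and take expectations. Orthogonal invariance yields
$\EE a^2+(d-1)\EE ab=d$, and hence
\[
\EE a^2-\EE ab=\frac{d\,(\EE a^2-1)}{d-1}
=\frac{2d}{d+2}\cdot\frac{d\rho-1}{d-1}
\geq\frac{d-k}{k(d-1)}\geq\frac1{k^2}.
\]
The last step uses $k(d-k)-(d-1)=(k-1)(d-k-1)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
With $a,b\geq0$ as in Lemma \ref{lem:moments}, the difference to be estimated
is $\EE e^{-\delta a}-\EE e^{-\delta(a+b)/2}$. For $y\geq0$, Taylor's theorem
gives
\[
1-y+\frac{y^2}2-\frac{y^3}6\leq e^{-y}\leq1-y+\frac{y^2}2.
\]
We apply the lower bound to $y=\delta a$ and the upper bound to
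$y=\delta(a+b)/2$. The constant and linear terms cancel in expectation, and
$\EE(\frac{a+b}2)^2=\frac12(\EE a^2+\EE ab)$. Since $1/k^2=20\delta$, we
conclude that
\begin{equation}\label{eq:taylor}
\EE e^{-\delta a}-\EE e^{-\delta(a+b)/2}
\geq\frac{\delta^2}4\big(\EE a^2-\EE ab\big)-\frac{\delta^3}6\EE a^3,
\end{equation}
and the right-hand side is at least $5\delta^3-\frac52\delta^3\geq2\delta^3$.
\end{proof}

\begin{remark}
The proof carries over to $\C^d$, with Hermitian matrices and the unitary
group. There we have
$\EE|\theta_i|^4=2\,\EE|\theta_i|^2|\theta_j|^2=\frac2{d(d+1)}$ and
$\EE|\theta_i|^6\leq6/d^3$, which lead to
\[
\EE a^2-\EE ab=\frac d{d+1}\cdot\frac{d\rho-1}{d-1}\geq\frac2{3k^2},
\qquad\EE a^3\leq6.
\]
The right-hand side of \eqref{eq:taylor} is then at least $\frac73\delta^3$.
The exponent $2d$ in Theorem \ref{th:dev} becomes $4d$, the real dimension of
$\C^{d\times2}$, so Theorem \ref{th:main} holds with $2c$ in place of $c$.
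\end{remark}

\section{Conclusions}\label{sec:concl}

The recovery theorem of \cite{EGK} follows from convexity, a Taylor expansion
of order three, and Hoeffding's inequality. The argument also removes the
fusion frame hypothesis, treats all signals at once, and lowers the number of
measurements to $O(d+\omega)$ for every fixed $k$. For $k=1$, linear rates in
closely related settings are already in \cite{HL,YXZ}, and our contribution in
that case is the proof. The constant $c$ is large, of order $k^{12}\log(2k)$,
and we have not tried to optimize it. Noisy data and signals of higher rank,
which the small ball method handles in \cite{KRT,KKRT,Gi,HL}, are not
considered here.

\appendix

\section{Uniform deviation: proof of Theorem \ref{th:dev}}\label{app:dev}

We use the following classical bound.

\begin{theorem}[Hoeffding \cite{Ho}]\label{th:hoeffding}
If $Y_1,\dots,Y_n$ are independent random variables with values in $[0,1]$,
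then, for every $\epsilon>0$,
\[
\Prob\Big(\Big|\frac1n\sum_{j=1}^n(Y_j-\EE Y_j)\Big|\geq\epsilon\Big)
\leq2e^{-2n\epsilon^2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:dev}]
Let $B_r$ be the closed Frobenius ball of radius $r$ about $0$ in
$\R^{d\times2}$, and put
\[
Z(U):=L(UU^*)-\EE L(UU^*),\qquad
S:=\{U\in B_{1+\epsilon}:|Z(U)|\geq\epsilon\}.
\]
By Theorem \ref{th:hoeffding} and Fubini's theorem, the random set $S$
satisfies
\begin{equation}\label{eq:vol}
\EE\vol(S)\leq2e^{-2n\epsilon^2}\vol(B_{1+\epsilon}).
\end{equation}
We show that a single violation of \eqref{eq:dev} forces $S$ to be large.

Let $V$ be uniformly distributed in $B_\epsilon$, and write $\EE_V$ for the
average over $V$ alone. By orthogonal invariance, $\EE_VVV^*$ is a multiple of
$I_d$, and its trace is at most $\epsilon^2$. For any $Q\succeq0$ with
$\trace(Q)=d$, consider
\[
f_Q(U):=e^{-\delta\langle Q,UU^*\rangle}=e^{-\delta\|Q^{1/2}U\|_F^2}.
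\]
The function $r\mapsto e^{-\delta r^2}$ is $1$-Lipschitz, so that, for every
$U$,
\[
\EE_V|f_Q(U+V)-f_Q(U)|\leq\EE_V\|Q^{1/2}V\|_F
\leq\langle Q,\EE_VVV^*\rangle^{1/2}\leq\epsilon.
\]
Both $L(UU^*)$ and $\EE L(UU^*)$ are averages of such functions $f_Q(U)$.
Hence, for every realization of the sample and every $U$,
\[
\EE_V|Z(U+V)-Z(U)|\leq2\epsilon.
\]

Suppose now that $|Z(U)|\geq5\epsilon$ for some $U\in B_1$. By Markov's
inequality, the points $V$ with $|Z(U+V)-Z(U)|\leq4\epsilon$ fill at least half
of $B_\epsilon$, and each of them satisfies $U+V\in S$. Thus
$\vol(S)\geq\frac12\vol(B_\epsilon)$. By \eqref{eq:vol} and Markov's inequality
again, this has probability at most
\[
\frac{2e^{-2n\epsilon^2}\vol(B_{1+\epsilon})}{\frac12\vol(B_\epsilon)}
=4\Big(1+\frac1\epsilon\Big)^{2d}e^{-2n\epsilon^2}.\qedhere
\]
\end{proof}

\end{document}
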